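# Limits of the Expanded Compute-and-Forward Framework: What Good Lattices Guarantee Under Optimal Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expanded compute-and-forward framework of Nazer, Cadambe, Ntranos, and Caire attains its successive computation rate region with any chain of nested lattices that is good for coding and quantization. This paper asks how much a better decoder is guaranteed to add when the dithered encoders are kept and only goodness is assumed. For $L$ transmitters, the largest such gain over all channels is exactly $\frac12\log L$ bits per user. For any powers and positive rates, we construct one good chain, independent of the channel, on which every decoder fails beyond this margin. Conversely, there are $L$-antenna channels on which every good chain gains arbitrarily close to $\frac12\log L$. In particular, good chains can miss the simultaneous-decoding region of random nested linear codes by an unbounded margin, even with two users and one receive antenna.

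## I. Introduction

Consider a Gaussian network in which a receiver wants integer-linear combinations of the messages of $L$ transmitters. Nazer *et al.* [1] extended compute-and-forward [2] to this setting with unequal powers and unequal noise tolerances. Their codebooks come from a single chain of nested lattices, and their receiver recovers the combinations one at a time.

Their analysis uses only a short list of lattice properties [1, Theorem 8]. The coarse lattices should be good quantizers, and each lattice should tolerate its prescribed noise level. We call a chain with these properties *good*. A designer who verifies the list, one lattice at a time, obtains the entire successive computation region on every channel.

It is natural to expect that the same list yields a much larger region under joint decoding. For random nested linear codes, simultaneous decoding is now known to outperform successive decoding [6]–[8]. Moreover, every lattice in a good chain already operates at its own information-theoretic limit.

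The main contribution of this paper is to show that this expectation is false, and to find the exact constant. We construct a good chain on which no decoder exceeds the region of [1] by more than $\frac12\log L$ bits per user on any channel. We also show that, on certain channels, joint decoding of *every* good chain approaches this gain. These are statements about the encoders of [1] and the class of good chains. They are not bounds on capacity, and particular chains may do better.

### A. Related Work

Algebraic successive cancellation and successive computation were developed in [3], [4], and the good chains used in [1] come from Ordentlich and Erez [5]. Zhan *et al.* [9] showed that integer-forcing can be arbitrarily worse than joint decoding of independent Gaussian codebooks. The best-known regions for decoding several combinations are the simultaneous-decoding regions of Lim *et al.* [6], [7], extended to continuous inputs by Pastore *et al.* [8]. They are proved by averaging over an ensemble, and so make no claim about an arbitrary good chain.

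Two converses are close in spirit to ours. Sen, Lim, and Kim [10] bound the performance of a random homologous ensemble under optimal decoding. Zhu, Lim, and Gastpar [11] show that a code that is good for computing a sum cannot serve for multiple access over a channel matched to that sum. Our obstruction needs no such matching, and it applies at rates that random nested linear codes achieve.

We borrow several ideas. The short vector in our construction is the identity element of the tensor product of a lattice with its dual, as in Steinberg's example [12, Ch. II]. The random parity checks follow the averaging arguments of [5], [13]. Our convexity theorem combines the isoperimetric view of decoding thresholds due to Tillich and Zémor [14] with known properties of Gaussian mutual information [15], [16].

### B. Paper Organization

Section II gives an informal overview and a formal problem statement. Section III states the main results. Section IV introduces the lattice construction, which is analyzed in the Appendix. Sections V and VI prove the outer and inner bounds.

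## II. Problem Statement

### A. Notation

We write $\log$ for the base-2 logarithm, $Q$ for the Gaussian tail function, $\mathsf H$ for entropy, and $D(\cdot\|\cdot)$ for relative entropy in nats. The unit vectors are $\mathbf e_\ell$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a rate tuple $\mathbf R$, the tuple $(\mathbf R-\Delta)^+$ has entries $\max(R_\ell-\Delta,0)$. A lattice $\Lambda$ has second moment $\sigma^2(\Lambda)$ per dimension. A sublattice $M\subset E$ is *primitive* if $M=E\cap\mathrm{span}(M)$.

### B. Channel Model

The receiver observes $\mathbf Y=\mathbf H\mathbf X+\mathbf Z$. Row $\ell$ of $\mathbf X\in\mathbb R^{L\times n}$ is the input $\mathbf x_\ell^{\mathsf T}$, and $\mathbf Z$ is i.i.d. $\mathcal N(0,1)$. Fix powers $P_\ell>0$ and rates $R_\ell>0$, let $\mathbf P=\mathrm{diag}(P_1,\dots,P_L)$, and define
$$
\mathbf K=(\mathbf P^{-1}+\mathbf H^{\mathsf T}\mathbf H)^{-1},\qquad \sigma_\ell^2=P_\ell2^{-2R_\ell}.
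$$
We index the users so that the noise tolerances satisfy $\sigma_1^2\le\dots\le\sigma_L^2$.

### C. High-Level Overview

The successive decoder stops when the lattice $\mathbb Z^L$ with quadratic form $\mathbf K$ has no usable short vector. We turn this fact against every other decoder. Take vectors $\mathbf f_1,\dots,\mathbf f_L$ with Gram matrix $\mathbf K/c$, and place $\mathbf f_\ell$ in the fine lattice of user $\ell$.

If successive decoding fails with a factor $c$ to spare, the integer combinations of these vectors are too long to harm any single lattice. The tuple $(\mathbf f_1,\dots,\mathbf f_L)$, however, is a possible joint error. Its squared length as seen by the receiver is $\mathrm{tr}(\mathbf K^{-1}\mathbf K/c)=L/c$, which drops below the noise level once $c>L$. This is the source of $\frac12\log L$.

### D. Formal Problem Statement

As in [1], a *chain* is specified by a prime $p$, a scale $\delta>0$, a matrix $\mathbf G$ over $\mathbb Z_p$ with $n$ columns, and integers $k_{\mathrm C,\ell}\le k_{\mathrm F,\ell}$. The fine lattice $\Lambda_{\mathrm F,\ell}$ consists of all $\delta\mathbf x$, $\mathbf x\in\mathbb Z^n$, such that $\mathbf x\bmod p$ lies in the span of the first $k_{\mathrm F,\ell}$ rows of $\mathbf G$. The coarse lattice $\Lambda_{\mathrm C,\ell}$ is defined likewise and has Voronoi region $\mathcal V_{\mathrm C,\ell}$. The coarsest of these lattices is $\Lambda_{\mathrm C}$.

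**Definition 1 (Good Sequence).** A sequence of chains is *good* for $(\mathbf P,\mathbf R)$ if $p\to\infty$ and, for some $\epsilon_n\to0$ and every $\ell$, the following hold.

- (a) $\mathbf G$ has full rank.
- (b) $(1-\epsilon_n)P_\ell\le\sigma^2(\Lambda_{\mathrm C,\ell})\le P_\ell$.
- (c) Let $\mathbf z=\beta_0\mathbf z_0+\sum_j\beta_j\mathbf z_j$, with independent $\mathbf z_0\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf z_j\sim\mathrm{Unif}(\mathcal V_{\mathrm C,j})$. If $\beta_0^2+\sum_j\beta_j^2P_j\le(1-\epsilon_n)\sigma_\ell^2$, then $\mathbf z$ leaves the Voronoi region of $\Lambda_{\mathrm F,\ell}$ with probability at most $\epsilon_n$. The same holds for $\Lambda_{\mathrm C,\ell}$ with $P_\ell$ in place of $\sigma_\ell^2$.
- (d) $\big|\frac1n(k_{\mathrm F,\ell}-k_{\mathrm C,\ell})\log p-R_\ell\big|\le\epsilon_n$. ◊

This is the asymptotic form of [1, Theorem 8].

**Definition 2 (Encoders and Decoder).** User $\ell$ maps its uniform message $\mathbf w_\ell$ bijectively to $\boldsymbol\lambda_\ell\in\Lambda_{\mathrm F,\ell}\cap\mathcal V_{\mathrm C,\ell}$ and sends $\mathbf x_\ell=[\boldsymbol\lambda_\ell+\mathbf d_\ell]\bmod\Lambda_{\mathrm C,\ell}$. The dithers $\mathbf d_\ell\sim\mathrm{Unif}(\mathcal V_{\mathrm C,\ell})$ are independent and known to the receiver. For $\mathbf a\in\mathbb Z^L$, the linear combination $\mathbf u_{\mathbf a}$ is the finite field label of
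$$
\textstyle\sum_\ell a_\ell(\mathbf x_\ell-\mathbf d_\ell)\bmod\Lambda_{\mathrm C}.
$$
A *decoder* for $(\mathbf H,\mathbf A)$ is any function of $\mathbf Y$ and the dithers. It succeeds if it outputs $\mathbf u_{\mathbf a}$ for every row of the integer matrix $\mathbf A$. ◊

Thus the coset representatives are those produced by the encoders, which is what the decoders of [1] recover. For $\mathbf A=\mathbf I$, success is the same as recovering all messages.

Finally, we recall the region of [1, Theorem 2]. For $\tilde{\mathbf A}\in\mathbb Z^{L\times L}$ with rows $\tilde{\mathbf a}_m^{\mathsf T}$, let $s_m$ be the minimum of $(\tilde{\mathbf a}_m-\mathbf b)^{\mathsf T}\mathbf K(\tilde{\mathbf a}_m-\mathbf b)$ over $\mathbf b$ in the real span of the earlier rows. A set $\mathcal I$ of index pairs is *admissible* if $\mathbf L\tilde{\mathbf A}$ is supported on $\mathcal I$ for some real lower unitriangular $\mathbf L$. The region $\mathcal R_{\rm succ}(\mathbf H,\mathbf A)$ consists of the rate tuples that satisfy
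$$
R_\ell\le\tfrac12\log^+(P_\ell/s_m)\quad\text{for all }(m,\ell)\in\mathcal I\tag{1}
$$
for some $\tilde{\mathbf A}$ whose rowspan contains that of $\mathbf A$ and some admissible $\mathcal I$. The proof in [1, Section VI] shows that successive decoding of any good sequence has vanishing error probability when (1) holds strictly.

## III. Main Results

Our results can be summarized as follows.

- **Outer Bound:** Theorem 1 gives a good sequence on which no decoder gains more than $\frac12\log L$ bits per user.
- **Equivocation:** Theorem 2 shows that, on a given channel and beyond a larger constant, the receiver's uncertainty can grow linearly with the excess rate.
- **Joint Decoding:** Theorem 3 improves on successive decoding for every good sequence, and Theorem 4 uses it to match Theorem 1.

### A. Outer Bounds

**Theorem 1.** For any positive powers and rates, there is a good sequence, depending only on $(\mathbf P,\mathbf R)$, with the following property. For every channel matrix $\mathbf H$ and integer matrix $\mathbf A$ such that
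$$
\big(\mathbf R-\tfrac12\log L\big)^+\notin\mathcal R_{\rm succ}(\mathbf H,\mathbf A),
$$
the error probability of every decoder tends to one. □

Theorem 1 concerns block errors, and leaves open whether a few extra parity bits would repair them. The next theorem gives chains for which they would not.

**Theorem 2.** Suppose that $(\mathbf R-\Delta)^+\notin\mathcal R_{\rm succ}(\mathbf H,\mathbf I)$, and let
$$
0<\lambda<\tfrac1L\big(\Delta-1-\tfrac32\log L\big).
$$
There is a good sequence, depending on $\mathbf H$, such that for all large $n$,
$$
\mathsf H(\mathbf w_1,\dots,\mathbf w_L\mid\mathbf Y,\mathbf d_1,\dots,\mathbf d_L)\ge n\lambda\ \text{ bits}.
$$
□

Both theorems are proved in Section V.

### B. Joint Decoding

The next theorem holds for arbitrary codebooks with uniform messages, with or without dithers known to the receiver.

**Theorem 3.** Suppose that a sequence of codes allows all messages to be recovered with vanishing error probability over each of $\mathbf H_1,\dots,\mathbf H_k$. Then it also does so over any $\mathbf H$ satisfying
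$$
\mathbf H^{\mathsf T}\mathbf H\succeq(1+\eta)\sum_i\alpha_i\mathbf H_i^{\mathsf T}\mathbf H_i
$$
for some $\eta>0$ and probability vector $(\alpha_i)$. □

A good sequence therefore works on convex combinations of the Gram matrices on which successive decoding works, with arbitrarily small slack. This is enough to make Theorem 1 sharp.

**Theorem 4.** Let $L\ge2$ and $0\le\Delta<\frac12\log L$. There are powers, rates, and an $L\times L$ channel matrix $\mathbf H$ such that every good sequence allows all messages to be recovered with vanishing error probability, while $(\mathbf R-\Delta)^+\notin\mathcal R_{\rm succ}(\mathbf H,\mathbf A)$ for every $\mathbf A\ne\mathbf 0$. □

Both theorems are proved in Section VI. Say that $\mathbf R$ is *guaranteed* for $(\mathbf H,\mathbf A)$ if every good sequence admits a decoder with vanishing error probability.

**Corollary 1.** Consider the implication: if $\mathbf R$ is guaranteed for $(\mathbf H,\mathbf A)$, then $(\mathbf R-\Delta)^+\in\mathcal R_{\rm succ}(\mathbf H,\mathbf A)$. The smallest $\Delta\ge0$ for which it holds for all powers, positive rates, $\mathbf H$, and $\mathbf A$ is $\frac12\log L$. □

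### C. Case Study: Two Users and One Antenna

Let $\mathbf H=[1\ \ \phi]$, where $\phi$ is the golden ratio, and let $P_1=P_2=P\to\infty$. The sum capacity is $C=\frac12\log(1+(1+\phi^2)P)$, and the computation rate of $\mathbf a$ is
$$
R(\mathbf a)=C-\tfrac12\log\big(\|\mathbf a\|^2+P(\phi a_1-a_2)^2\big).
$$
If $a_1\neq0$, then $|a_1||\phi a_1-a_2|$ is bounded away from zero, so $R(\mathbf a)\le C/2+O(1)$. If $a_1=0$, then $R(\mathbf a)\le O(1)$. By Dirichlet's theorem, some primitive $\mathbf a$ has $R(\mathbf a)=C/2+O(1)$.

For any primitive $\mathbf a$, simultaneous decoding of random nested linear codes recovers both messages at every interior point of the capacity region with $R_2<\min\{R(\mathbf a),C-R(\mathbf a)\}$ [6, Corollary 2]. For large $P$, it therefore achieves $\mathbf R=(7C/10,\ C/5)$.

The first step of successive decoding, however, requires $R_1\le C/2+O(1)$ or $R_2\le O(1)$. Hence $(\mathbf R-\Delta)^+$ lies outside $\mathcal R_{\rm succ}(\mathbf H,\mathbf A)$ for every $\mathbf A\ne\mathbf 0$, with $\Delta=C/5-O(1)$. By Theorem 1, some good sequence prevents the receiver from recovering any nonzero combination. By Theorem 2, some good sequence leaves an equivocation of $C/10-O(1)$ bits per channel use.

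## IV. Nested Lattice Codes

### A. Planting Sublattices in a Good Chain

For a lattice $M$ and $t>0$, define
$$
\theta(M,t)=\sum_{\mathbf x\in M}e^{-\|\mathbf x\|^2/(8t)}.
$$
The following lemma embeds prescribed sublattices in a good chain, at the cost of a redundancy $\rho$ that is governed by $\theta$.

**Lemma 1.** Let $E\subset\mathbb R^d$ be a lattice of rank $d\ge1$ with primitive sublattices $M_1\supseteq\dots\supseteq M_L$. Let $\rho>2\ln\theta(M_\ell,\sigma_\ell^2)$ for all $\ell$, and put $m=d+1$ and $N=\lfloor n/m\rfloor$. There exist

- a good sequence,
- linear maps $\iota=\iota_n:\mathbb R^d\to\mathbb R^m$ that converge to an isometric embedding, and
- subgroups $E_n\subset E^N$ of index at most $e^{\rho N}$,

with the following properties. Here $\iota$ acts blockwise, and the result is padded with zeros to length $n$.

- (i) $\iota(M_\ell^N\cap E_n)\subset\Lambda_{\mathrm F,\ell}$ for all $\ell$.
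- (ii) $D\big(\mathrm{Unif}(\mathcal V_{\mathrm C,\ell})\,\|\,\mathcal N(\mathbf 0,P_\ell\mathbf I)\big)=o(n)$ for all $\ell$.
- (iii) There is a $\beta>0$, depending only on $(\mathbf P,\mathbf R)$, such that for each nonzero $\mathbf g\in E$ and all large $n$, we have $\iota(j_1\mathbf g,\dots,j_N\mathbf g)\notin\Lambda_{\mathrm C}$ whenever $\mathbf j\in\mathbb Z^N$ and $0<\|\mathbf j\|^2\le\beta N$. □

The proof is in the Appendix. We will use (ii) through the standard data-processing bound
$$
\mathbb P(\mathcal E)\le\frac{D(\mathbb P\|\mathbb P')+\ln2}{\ln(1/\mathbb P'(\mathcal E))}.\tag{2}
$$

### B. Ambiguity at the Receiver

For matrices with $L$ rows, let $\|\mathbf W\|_{\mathbf K}^2=\mathrm{tr}(\mathbf W^{\mathsf T}\mathbf K^{-1}\mathbf W)$. For a lattice $\mathcal F$ of such matrices, let $\mu(\mathcal F)$ be the probability that a matrix with i.i.d. $\mathcal N(\mathbf 0,\mathbf K)$ columns lies in the Voronoi region of $\mathcal F$ under this norm.

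**Lemma 2.** Take the sequence of Lemma 1 and a subgroup $\mathcal F\subset M_1\times\dots\times M_L$. View $\mathcal F$ as a lattice of $L\times d$ matrices, with $\iota$ acting on each row. There is a subgroup $\mathcal G\subset\iota(\mathcal F)^N$ with the following property. Suppose a receiver is given $\mathbf Y$, the dithers, and $\mathbf X\bmod\mathcal G$, and lists $J$ candidates for $\mathbf X$. If
$$
\omega=J\big(e^{L\rho}\mu(\iota\mathcal F)\big)^N<1,
$$
then the list contains $\mathbf X$ with probability at most $o(n)/\ln(1/\omega)$. Neither $\mathcal G$ nor the $o(n)$ term depends on $\mathbf H$. □

*Proof.* Let $\mathcal G$ consist of the elements of $\iota(\mathcal F)^N$ all of whose rows lie in $\iota(E_n)$. Its index is at most $e^{L\rho N}$, and by (i) it is contained in $\prod_\ell\Lambda_{\mathrm F,\ell}$.

The inputs $\mathbf x_\ell$ are independent and uniform over $\mathcal V_{\mathrm C,\ell}$. Given $\mathbf X$, the dither $\mathbf d_\ell$ is uniform over $(\mathbf x_\ell+\Lambda_{\mathrm F,\ell})\cap\mathcal V_{\mathrm C,\ell}$. The dithers can therefore be simulated from $\mathbf X\bmod\mathcal G$. It suffices to consider deterministic lists that depend only on $(\mathbf Y,\mathbf X\bmod\mathcal G)$.

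Now replace each $\mathbf x_\ell$ by an independent $\mathcal N(\mathbf 0,P_\ell\mathbf I)$ vector. Given $\mathbf Y$, the columns of $\mathbf X$ are then independent Gaussians with covariance $\mathbf K$. The set of inputs on which the list succeeds meets each coset of $\mathcal G$ in at most $Je^{0}=J$ points. Hence it meets each coset of $\iota(\mathcal F)^N$ in at most $Je^{L\rho N}$ points.

Within a coset of $\iota(\mathcal F)^N$, the density is largest at the point nearest the conditional mean. The success probability is thus at most $\omega$. By (ii), the true law of $(\mathbf X,\mathbf Y)$ has relative entropy $o(n)$ from the Gaussian one, and (2) completes the proof. ∎

## V. Outer Bounds: Proofs of Theorems 1 and 2

We first extract a certificate from a failure of successive decoding.

**Definition 3 (Pattern).** A nonzero, rational, positive semidefinite $L\times L$ matrix $\boldsymbol\Gamma$ is a *pattern* if, for every $\ell$,
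$$
\mathbf a^{\mathsf T}\boldsymbol\Gamma\mathbf a>\sigma_\ell^2\quad\text{for all integer }\mathbf a\in\ker\boldsymbol\Gamma+\mathrm{span}(\mathbf e_\ell,\dots,\mathbf e_L)\text{ with }\boldsymbol\Gamma\mathbf a\ne\mathbf 0.\tag{3}
$$
◊

To a pattern we associate the vectors $\mathbf f_\ell=\boldsymbol\Gamma^{1/2}\mathbf e_\ell$. They generate a lattice $E(\boldsymbol\Gamma)$, because $\boldsymbol\Gamma$ is rational. Its primitive sublattices
$$
M_\ell(\boldsymbol\Gamma)=E(\boldsymbol\Gamma)\cap\mathrm{span}(\mathbf f_\ell,\dots,\mathbf f_L)
$$
are decreasing in $\ell$, and $\mathbf f_\ell\in M_\ell(\boldsymbol\Gamma)$. Condition (3) says that every nonzero vector of $M_\ell(\boldsymbol\Gamma)$ is longer than $\sigma_\ell$.

**Lemma 3.** If $(\mathbf R-\Delta)^+\notin\mathcal R_{\rm succ}(\mathbf H,\mathbf A)$, there is a pattern $\boldsymbol\Gamma$ with $\mathrm{tr}(\boldsymbol\Gamma\mathbf K^{-1})\le L2^{-2\Delta}$ and $\boldsymbol\Gamma\mathbf a\ne\mathbf 0$ for some row $\mathbf a^{\mathsf T}$ of $\mathbf A$. □

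*Proof.* Write $\mathbf K=\mathbf F^{\mathsf T}\mathbf F$ with $\mathbf F$ square. For a subspace $V$, let $\boldsymbol\Pi$ be the orthogonal projection onto $(\mathbf FV)^\perp$, and set $\mathbf K_V=\mathbf F^{\mathsf T}\boldsymbol\Pi\mathbf F$. Then
$$
\mathbf a^{\mathsf T}\mathbf K_V\mathbf a=\min_{\mathbf b\in V}(\mathbf a-\mathbf b)^{\mathsf T}\mathbf K(\mathbf a-\mathbf b),\qquad\ker\mathbf K_V=V,\qquad\mathrm{tr}(\mathbf K_V\mathbf K^{-1})=\mathrm{tr}\,\boldsymbol\Pi\le L.
$$

Start with $V=\{\mathbf 0\}$. At step $m$, look for an index $\ell_m$ and an integer vector $\tilde{\mathbf a}_m\in V+\mathrm{span}(\mathbf e_{\ell_m},\dots,\mathbf e_L)$, not in $V$, such that
$$
\tilde{\mathbf a}_m^{\mathsf T}\mathbf K_V\tilde{\mathbf a}_m\le2^{2\Delta}\sigma_{\ell_m}^2.
$$
If one exists, add it to $V$ and continue. The process stops after at most $L$ steps.

Let $\tilde{\mathbf A}$ have the chosen vectors as rows, followed by zero rows. The set $\mathcal I=\{(m,\ell):\ell\ge\ell_m\}$, with $m$ ranging over the steps taken, is admissible. For $(m,\ell)\in\mathcal I$ we have $s_m\le2^{2\Delta}\sigma_\ell^2$, so $(\mathbf R-\Delta)^+$ satisfies (1). By hypothesis, some row of $\mathbf A$ must therefore lie outside the final $V$.

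Since the process has stopped, $\boldsymbol\Gamma_0=2^{-2\Delta}\mathbf K_V$ satisfies (3). It does so with a positive margin, because the image of $\mathbb Z^L$ in $\mathbb R^L/V$ is discrete. As $V$ is rational, we can choose a rational $\boldsymbol\Gamma$ with $(1-\eta)\boldsymbol\Gamma_0\preceq\boldsymbol\Gamma\preceq\boldsymbol\Gamma_0$, for $\eta>0$ small enough to preserve (3). ∎

*Proof of Theorem 1.* Enumerate the patterns as $\boldsymbol\Gamma_1,\boldsymbol\Gamma_2,\dots$ and fix $k$. For a large constant $c$, take the orthogonal sums
$$
E=c\bigoplus_{i\le k}E(\boldsymbol\Gamma_i),\qquad M_\ell=c\bigoplus_{i\le k}M_\ell(\boldsymbol\Gamma_i).
$$
By (3), there is an $\eta>0$, independent of $c$, such that every nonzero vector of $M_\ell$ has squared norm at least $(1+\eta)c^2\sigma_\ell^2$. Hence, as $c\to\infty$,
$$
\ln\theta(M_\ell,\sigma_\ell^2)=O\big(e^{-(1+\eta)c^2/8}\big),\qquad Q(c/2)=e^{-c^2/8-O(\ln c)}.
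$$
For large $c$, Lemma 1 therefore applies with $\rho=Q(c/2)/(2L)$.

Fix $i\le k$, and consider any $\mathbf H$ with $\mathrm{tr}(\boldsymbol\Gamma_i\mathbf K^{-1})\le1$. Let $\mathcal F$ be generated by the single tuple $(c\mathbf f_1,\dots,c\mathbf f_L)$ from the $i$th summand. The generator of $\iota\mathcal F$ has $\|\cdot\|_{\mathbf K}$-norm at most $c(1+o(1))$, uniformly in $\mathbf H$. For large $n$,
$$
\mu(\iota\mathcal F)\le1-2Q\big(c(1+o(1))/2\big)\le1-Q(c/2).
$$
Lemma 2 with $J=1$ now has $\omega\le e^{-NQ(c/2)/2}$. So $\mathbf X$ can be recovered from $\mathbf Y$, the dithers, and $\mathbf X\bmod\mathcal G$ only with probability $o(1)$.

Next, fix $\mathbf a\in\mathbb Z^L$ with $\boldsymbol\Gamma_i\mathbf a\ne\mathbf 0$, so that $\mathbf g=c\sum_\ell a_\ell\mathbf f_\ell\ne\mathbf 0$. We show that $\mathbf u_{\mathbf a}$, together with the dithers and $\mathbf X\bmod\mathcal G$, determines $\mathbf X$ with high probability. By (ii) and (2), $\|\mathbf X\|^2\le2n\,\mathrm{tr}\,\mathbf P$ with probability $1-o(1)$.

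Suppose that $\mathbf X$ and $\mathbf X'$ both obey this bound, agree modulo $\mathcal G$, and yield the same $\mathbf u_{\mathbf a}$. Row $\ell$ of their difference is $\iota(j_1c\mathbf f_\ell,\dots,j_Nc\mathbf f_\ell)$ for some $\mathbf j\in\mathbb Z^N$, and
$$
(1-o(1))\,c^2\,\mathrm{tr}(\boldsymbol\Gamma_i)\,\|\mathbf j\|^2\le8n\,\mathrm{tr}\,\mathbf P.
$$
Neither $m$ nor $\beta$ depends on $c$, so we may take $c$ large enough that this forces $\|\mathbf j\|^2\le\beta N$ for every $i\le k$. Equality of the combinations means that $\iota(j_1\mathbf g,\dots,j_N\mathbf g)\in\Lambda_{\mathrm C}$. By (iii), $\mathbf j=\mathbf 0$. It follows that every decoder recovers $\mathbf u_{\mathbf a}$ with probability $o(1)$, uniformly in $\mathbf H$.

Finally, choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$, the chain built from $k$ patterns has two properties:

- It satisfies Definition 1 with $\epsilon_n=1/k$ and $p\ge k$.
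- The success probability above is at most $1/k$ for all $i\le k$, all $\|\mathbf a\|\le k$ with $\boldsymbol\Gamma_i\mathbf a\ne\mathbf 0$, and all $\mathbf H$ with $\mathrm{tr}(\boldsymbol\Gamma_i\mathbf K^{-1})\le1$.

Use this chain for $n_k\le n<n_{k+1}$. The resulting sequence is good. Lemma 3 with $\Delta=\frac12\log L$ supplies a suitable pattern and row for every $(\mathbf H,\mathbf A)$ in the theorem. ∎

*Proof of Theorem 2.* Let $\boldsymbol\Gamma$ be the pattern from Lemma 3, and put $\Delta'=\Delta-1-\frac32\log L$. For $k\ge2$, Siegel's mean value theorem [17] gives a lattice $\Lambda_\star\subset\mathbb R^k$ of covolume $(8\pi L^2)^{k/2}$ with $\theta(\Lambda_\star,L^2)\le2$. Set
$$
E=E(\boldsymbol\Gamma)\otimes\Lambda_\star,\qquad M_\ell=M_\ell(\boldsymbol\Gamma)\otimes\Lambda_\star.
$$

Every lattice of rank $r$ has a basis whose Gram–Schmidt lengths are all at least $1/r$ times its minimum distance [18]. Choose such a basis $\mathbf b_1,\dots,\mathbf b_r$ of $M_\ell(\boldsymbol\Gamma)$, with Gram–Schmidt lengths $b_i^*\ge\sigma_\ell/L$ and coefficients $c_{ji}$. For $\mathbf y_i\in\Lambda_\star$,
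$$
\Big\|\sum_i\mathbf b_i\otimes\mathbf y_i\Big\|^2=\sum_i(b_i^*)^2\Big\|\mathbf y_i+\sum_{j>i}c_{ji}\mathbf y_j\Big\|^2.
$$
By Poisson summation, a Gaussian sum over a shifted lattice is largest when the shift is zero. Summing over $\mathbf y_1,\mathbf y_2,\dots$ in turn gives $\theta(M_\ell,\sigma_\ell^2)\le\theta(\Lambda_\star,L^2)^r\le2^L$. Thus Lemma 1 applies with $\rho=2L$ and $m\le Lk+1$.

Let $\mathcal F=\{(\mathbf f_1\otimes\mathbf y,\dots,\mathbf f_L\otimes\mathbf y):\mathbf y\in\Lambda_\star\}$. Under $\|\cdot\|_{\mathbf K}$, this is a copy of $\Lambda_\star$ scaled by $\sqrt{\mathrm{tr}(\boldsymbol\Gamma\mathbf K^{-1})}$. The $k$-dimensional standard Gaussian density is at most $(2\pi)^{-k/2}$, so
$$
\mu(\iota\mathcal F)\le(1+o(1))\big(4L^32^{-2\Delta}\big)^{k/2}=(1+o(1))\,2^{-k\Delta'}.
$$

Pick $\lambda<\lambda'<\Delta'/L$, and take $k$ so large that $(k\Delta'-2L^2\log e)/(Lk+1)>\lambda'$. By Lemma 2, any list of at most $2^{n\lambda'}$ candidates contains $\mathbf X$ with probability $o(1)$. Apply this to the list of inputs whose posterior probability, given $\mathbf Y$ and the dithers, is at least $2^{-n\lambda'}$. The equivocation is then at least $(1-o(1))n\lambda'$. ∎

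## VI. Joint Decoding: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* By Markov's inequality, we may condition on the dithers. It then suffices to consider a fixed codebook whose maximum-likelihood error probability is at most $\epsilon^2$ on each $\mathbf H_i$, with $\epsilon<1/2$. We will bound the error probability on $\mathbf H$ by a quantity that vanishes with $\epsilon$, uniformly in $n$.

Discard every message tuple whose conditional error probability exceeds $\epsilon$ on some $\mathbf H_i$. This removes a fraction at most $k\epsilon$. Let $\mathbf X$ be uniform over the remaining set $\mathcal C$. The images under $\mathbf H_i$ of distinct members of $\mathcal C$ are at distance at least $\tau$, where $Q(\tau/2)=\epsilon$.

Fix $i$, a transmitted $\mathbf X\in\mathcal C$, and $r>0$. Define
$$
\psi(\mathbf Z)=\max_{\mathbf W}\frac{2\langle\mathbf Z,\mathbf W\rangle}{\|\mathbf W\|^2},
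$$
where $\mathbf W$ ranges over the differences $\mathbf H_i(\mathbf X'-\mathbf X)$, $\mathbf X'\in\mathcal C$, with $\|\mathbf W\|\ge r$. This function is $(2/r)$-Lipschitz. Correct decoding on $\mathbf H_i$ implies $\psi\le1$, so its median is at most $1$.

Now let $\mathbf Y_s=\sqrt s\,\mathbf H_i\mathbf X+\mathbf Z$ with $s>1$, and put $\kappa=(\sqrt s-1)^2/8$. The nearest-neighbor estimate of $\mathbf H_i\mathbf X$ is wrong by at least $r$ only if $\psi\ge\sqrt s$. By Gaussian concentration, this has probability at most $e^{-\kappa r^2}$. Every error has size at least $\tau$, so the minimum mean-squared error in estimating $\mathbf H_i\mathbf X$ satisfies
$$
\mathrm{mmse}(s)\le\int_0^\infty e^{-\kappa\max(u,\tau^2)}\,du=(\tau^2+\kappa^{-1})e^{-\kappa\tau^2}\le3\kappa^{-1}e^{-\kappa\tau^2/2}.
$$
The I-MMSE relation [15] gives, in nats,
$$
\mathsf H(\mathbf X\mid\mathbf Y_{1+\eta})=\tfrac12\int_{1+\eta}^\infty\mathrm{mmse}(s)\,ds.
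$$
By dominated convergence, the right side vanishes as $\tau\to\infty$, uniformly in $n$. Note that this entropy is not normalized by $n$.

For a fixed input distribution, $I(\mathbf X;\mathbf H\mathbf X+\mathbf Z)$ is a nondecreasing, concave function of $\mathbf H^{\mathsf T}\mathbf H$ [16]. Hence $\mathsf H(\mathbf X\mid\mathbf H\mathbf X+\mathbf Z)$ is at most the $\alpha$-average of the $k$ entropies above, and it also vanishes. The optimal error probability is at most this entropy. The discarded tuples add at most $k\epsilon$. ∎

*Proof of Theorem 4.* Choose $s$ with $2^{2\Delta}<s<L$. Then choose $T>1$ and $\eta>0$ such that
$$
(1+\eta)\,\frac{1+(L-1)/T}{L}=\frac1s,
$$
and an integer $b>\sqrt T$. Let $\mathbf B$ be the unimodular matrix with rows $\mathbf b_1=\mathbf e_1$ and $\mathbf b_i=b^{i-1}\mathbf e_1+\mathbf e_i$ for $i\ge2$. Give all users a large power $P>2^{2\Delta}T$, and choose the rates so that $\sigma_1^2=1$ and $\sigma_2^2=\dots=\sigma_L^2=T$. Set $\mathbf H=\mathbf B/\sqrt s$.

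*Joint decoding succeeds.* Let $\mathbf H_i=\mathbf D_i\mathbf B$, where $\mathbf D_i$ is diagonal with $i$th entry $1$ and all other entries $T^{-1/2}$. On this channel, $\mathbf K\prec\mathbf B^{-1}\mathbf D_i^{-2}\mathbf B^{-\mathsf T}$. So $\mathbf b_i$ has effective noise variance below $1$, and every other row has variance below $T$.

Decode $\mathbf b_i$ first. Its first entry is nonzero, so it can be used to cancel user $1$ from the other rows. Thus (1) holds strictly, and every good sequence delivers all messages over each $\mathbf H_i$. Since
$$
\mathbf H^{\mathsf T}\mathbf H=(1+\eta)\frac1L\sum_i\mathbf H_i^{\mathsf T}\mathbf H_i,
$$
Theorem 3 gives the same over $\mathbf H$.

*Successive decoding cannot start.* On $\mathbf H$, we have $\mathbf K\to s(\mathbf B^{\mathsf T}\mathbf B)^{-1}$ as $P\to\infty$. For large $P$, every nonzero integer vector $\mathbf a=\mathbf B^{\mathsf T}\mathbf y$ therefore satisfies $\mathbf a^{\mathsf T}\mathbf K\mathbf a>2^{2\Delta}\|\mathbf y\|^2$. There are two cases.

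- If $a_1\ne0$, this variance exceeds $2^{2\Delta}\sigma_1^2$.
- If $a_1=\sum_ib^{i-1}y_i=0$, the first nonzero entry of $\mathbf y$ is divisible by $b$. Then $\|\mathbf y\|^2>T$, and the variance exceeds $2^{2\Delta}\sigma_\ell^2$ for all $\ell$.

All entries of $\mathbf R-\Delta$ are positive, so the first nonzero row of any $\tilde{\mathbf A}$ violates (1) at these rates. ∎

## VII. Conclusions

The successive computation region captures, to within $\frac12\log L$ bits per user, everything that goodness of the lattices guarantees for the encoders of [1], and this constant cannot be lowered. A proof that a lattice family attains the simultaneous-decoding region must therefore use some property beyond Definition 1.

We have not determined the guaranteed region for each individual channel. We also do not know whether a further single-lattice condition, such as goodness for packing, removes the obstruction.

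## Appendix: Proof of Lemma 1

Let $p$ be the largest prime not exceeding $n^{3/2}$, as in [1], and let $\delta=1/\ln n$. Throughout, $n$ is large.

Let $t_1<\dots<t_q$ be the distinct values among the $\sigma_\ell^2$ and $P_\ell$. We build one lattice $\Lambda_i$ for each level $t_i$. Let $M^{(i)}=M_\ell$ for the smallest $\ell$ with $\sigma_\ell^2\ge t_i$, and let $M^{(i)}=\{\mathbf 0\}$ if there is no such $\ell$. These lattices decrease with $i$ and satisfy $2\ln\theta(M^{(i)},t_i)<\rho$. Also $M^{(q)}=\{\mathbf 0\}$, because $t_q\ge P_L>\sigma_L^2$.

**Step 1: Embedding.** Rotate coordinates so that $E$ has an upper triangular basis matrix $\mathbf B$. Define the $m\times d$ integer matrix
$$
\mathbf C=\begin{bmatrix}\lfloor\mathbf B/\delta\rfloor\\\mathbf 0^{\mathsf T}\end{bmatrix}+\begin{bmatrix}\mathbf 0^{\mathsf T}\\\mathbf I_d\end{bmatrix},
$$
and let $\iota=\delta\mathbf C\mathbf B^{-1}$. This map converges to an isometric embedding. Put $S_0=\delta\mathbb Z^n$ and $S_i=\iota\big((M^{(i)})^N\big)\subset S_0$.

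The last $d$ rows of $\mathbf C$ form a unitriangular matrix. Hence $[\mathbf e_1\ \mathbf C]$ is unimodular, and its inverse has entries $O(\delta^{-m})$. Since $M^{(i)}$ is primitive, $S_i/\delta$ is cut out of $\mathbb Z^n$ by integer equations, each with at most $m$ nonzero coefficients of size $O(\delta^{-m})$.

If $\mathbf x\in S_0\setminus S_i$ and $\|\mathbf x\|\le n$, one of these equations takes a nonzero value on $\mathbf x/\delta$. That value has size $O(n\delta^{-m-1})<p$. Thus $\mathbf x/\delta$ lies outside $S_i/\delta$ even after reduction modulo $p$.

**Step 2: Parity checks.** Set
$$
r_0=\Big\lfloor\frac{\rho N}{\ln p}\Big\rfloor,\qquad r_i=\Big\lfloor\frac{n\ln(2\pi et_i/\delta^2)}{2\ln p}\Big\rfloor\quad(1\le i\le q).
$$
Then $r_0<r_1<\dots<r_q=o(n)$. Draw $r_q$ independent parity checks over $\mathbb Z_p$. The first $r_0$ are uniform over $\mathbb Z_p^n$. Those numbered $r_{i-1}+1,\dots,r_i$ are uniform over the checks that annihilate $S_i/\delta$.

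Let $\Lambda_i$ consist of the $\mathbf x\in S_0$ for which $\mathbf x/\delta$ passes the first $r_i$ checks. Let $E_n$ consist of the $\mathbf y\in E^N$ for which $\iota(\mathbf y)/\delta$ passes the first $r_0$ checks. The index bound and property (i) follow at once.

Fix $i$. For a nonzero $\mathbf x\in S_0$ with $\|\mathbf x\|\le n$, let $j$ be the largest index in $\{0,\dots,i\}$ with $\mathbf x\in S_j$. By Step 1, $\Pr(\mathbf x\in\Lambda_i)=\omega_j$, where $\omega_0=p^{-r_i}$ and $\omega_j=p^{-(r_0+r_i-r_j)}$ for $j\ge1$. Up to additive terms $O(\ln n)$,
$$
\ln\omega_0=-\frac n2\ln\frac{2\pi et_i}{\delta^2},\qquad\ln\omega_j=-\rho N-\frac n2\ln\frac{t_i}{t_j}.\tag{4}
$$

**Step 3: Typical noise.** For $\mathbf z\sim\mathcal N(\mathbf 0,t\mathbf I_n)$, define
$$
\Theta_j(\mathbf z)=\sum_{\mathbf x\in S_j}\exp\frac{\|\mathbf z\|^2-\|\mathbf z+\mathbf x\|^2}{2t}.
$$
For $j=0$, Poisson summation in each coordinate gives, uniformly in $\mathbf z$,
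$$
\ln\Theta_0(\mathbf z)=\frac{\|\mathbf z\|^2}{2t}+\frac n2\ln\frac{2\pi t}{\delta^2}+o(n).\tag{5}
$$

For $j\ge1$, $\ln\Theta_j$ is a sum of $N$ i.i.d. terms, one for each block $\mathbf z'\in\mathbb R^m$. Each term lies between $0$ and $\|\mathbf z'\|^2/(2t)+O(1)$. Writing $M=\iota M^{(j)}$, its mean is a difference of differential entropies,
$$
\chi_j(t)=h(\mathbf z')-h(\mathbf z'\bmod M).
$$
We bound this mean in two ways.

- The inequality $\ln\sum a\le2\ln\sum\sqrt a$ and Jensen's inequality give $\chi_j(t)\le2\ln\theta(M,t)$.
- Adding independent noise cannot decrease $h(\mathbf z'\bmod M)$. So $\chi_j(t)\le\chi_j(t_j)+\frac m2\ln(t/t_j)$ for $t\ge t_j$.

Since $\iota$ tends to an isometry, there is a fixed $\kappa>0$ such that
$$
\chi_j(t)\le\rho-4\kappa+\tfrac m2\max\{0,\ln(t/t_j)\}.
$$

Choose $\eta_0>0$ with $\frac m2\ln(1+\eta_0)\le\kappa$, and fix $t\le(1+\eta_0)t_i$ with $t\ne t_i$. By (4), $N\chi_j(t)+\ln\omega_j\le-3\kappa N+O(\ln n)$ for $1\le j\le i$. Fix $\xi>0$ with $\xi<\frac t2|\ln(t/t_i)|$ and $\xi n/t\le\kappa N$. By Bernstein's inequality, the set
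$$
\mathcal T=\big\{\mathbf z:\ \big|\|\mathbf z\|^2-nt\big|\le\xi n,\ \ \omega_j\Theta_j(\mathbf z)\le e^{-\kappa N}\text{ for }1\le j\le i\big\}
$$
has probability $1-e^{-\Omega(n)}$. By (4) and (5), uniformly on $\mathcal T$, the product $\omega_0\Theta_0$ is exponentially small if $t<t_i$ and exponentially large if $t>t_i$.

**Step 4: Goodness for coding.** Let $t<t_i$. A point $\mathbf z\in\mathcal T$ leaves the Voronoi region of $\Lambda_i$ only if $\|\mathbf z+\mathbf x\|\le\|\mathbf z\|$ for some nonzero $\mathbf x\in\Lambda_i$. Such an $\mathbf x$ has norm at most $n$, and $S_j$ contains at most $\Theta_j(\mathbf z)$ vectors satisfying this inequality. The error probability, averaged over the checks, is therefore at most
$$
\Pr(\mathbf z\notin\mathcal T)+\sup_{\mathbf z\in\mathcal T}\sum_{j=0}^i\omega_j\Theta_j(\mathbf z)=e^{-\Omega(n)}.
$$

**Step 5: Goodness for quantization.** Let $t_i<t\le(1+\eta_0)t_i$. Choose a coset $\mathbf z_0+S_0$ on which $\mathcal T$ has conditional probability at least $1/2$, and let $\mathcal U=\mathcal T\cap(\mathbf z_0+S_0)$. Given this coset, the point $\mathbf z$ has probability $1/\Theta_0(\mathbf z)$. Hence $\bar\nu=|\mathcal U|\,\omega_0$ is exponentially large. For $\mathbf z\in\mathcal U$ and $1\le j\le i$, we also have
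$$
\omega_j\,|\mathcal U\cap(\mathbf z+S_j)|\le\omega_j\,e^{\xi n/t}\,\Theta_j(\mathbf z)\le1.
$$

Draw a syndrome uniformly from $\mathbb Z_p^{r_i}$, independently of the checks. Let $\nu$ count the $\mathbf z\in\mathcal U$ for which $(\mathbf z-\mathbf z_0)/\delta$ has that syndrome. Then $\mathbb E\nu=\bar\nu$ and
$$
\mathbb E\nu^2=p^{-r_i}\sum_{\mathbf z,\mathbf z'\in\mathcal U}\Pr(\mathbf z-\mathbf z'\in\Lambda_i)\le\bar\nu(1+\bar\nu+q).
$$
By Chebyshev's inequality, the expected fraction of syndromes missed by $\mathcal U$ is at most $(q+1)/\bar\nu=e^{-\Omega(n)}$.

Whenever the missed fraction is exponentially small, the checks are linearly independent, so
$$
\mathrm{Vol}(\Lambda_i)=\delta^np^{r_i}=(2\pi et_i)^{n/2}e^{O(\ln n)}.\tag{6}
$$
A uniform point of $\mathbb R^n/\Lambda_i$ is a uniform coset of $\Lambda_i$ in $\mathbf z_0+S_0$, plus a uniform point of $[-\delta/2,\delta/2]^n$. Except with exponentially small probability, it is thus within $\sqrt{n(t+\xi)}+\delta\sqrt n$ of $\Lambda_i$. It is always within $p\delta\sqrt n$. Therefore $\sigma^2(\Lambda_i)\le t+\xi+o(1)$. In the other direction, the maximum-entropy bound and (6) give $\sigma^2(\Lambda_i)\ge t_i-o(1)$.

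**Step 6: The coarsest lattice.** We have $\Lambda_{\mathrm C}=\Lambda_q$ and $S_q=\{\mathbf 0\}$. Put $\alpha=t_q/t_{q-1}>1$. Each vector in (iii) passes the last group of checks with probability $p^{-(r_q-r_{q-1})}=\alpha^{-n/2}e^{O(\ln n)}$.

For any $s>0$, the number of $\mathbf j\in\mathbb Z^N$ with $\|\mathbf j\|^2\le\beta N$ is at most
$$
\Big(e^{s\beta}\sum_{k\in\mathbb Z}e^{-sk^2}\Big)^N.
$$
Taking $s$ large and then $\beta$ small, depending only on $\alpha$, makes this at most $\alpha^{N/2}\le\alpha^{n/4}$. So for each fixed $\mathbf g$, property (iii) fails with probability $e^{-\Omega(n)}$.

**Step 7: Selecting the chains.** Apply Markov's inequality and the Borel–Cantelli lemma to Steps 4–6, for the countably many rational $t$ and $\mathbf g\in E$. This yields one realization for which:

- (6) and (iii) hold;
- $\sigma^2(\Lambda_i)\to t_i$ for every $i$;
- each $\Lambda_i$ has exponentially small error probability under Gaussian noise of any fixed variance below $t_i$.

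Rescale $\delta$ and $\iota$ by a common factor $1-o(1)$ so that $\sigma^2(\Lambda_i)\le t_i$. Take $\Lambda_{\mathrm F,\ell}$ and $\Lambda_{\mathrm C,\ell}$ to be the lattices at levels $\sigma_\ell^2$ and $P_\ell$. Choose $\mathbf G$ so that its first $n-r_i$ rows span the code of $\Lambda_i$. Conditions (a), (b), and (d) of Definition 1 follow.

By (6), the relative entropy in (ii) equals
$$
-\ln\mathrm{Vol}(\Lambda_{\mathrm C,\ell})+\frac n2\ln(2\pi P_\ell)+\frac{n\,\sigma^2(\Lambda_{\mathrm C,\ell})}{2P_\ell}=o(n).
$$
By data processing, every mixture in (c) has relative entropy $o(n)$ from a Gaussian of variance $\beta_0^2+\sum_j\beta_j^2P_j$, uniformly in the coefficients. Voronoi regions are convex, so the Gaussian error probability is nondecreasing in the variance. For each fixed $\epsilon>0$, (2) now shows that the error probability of $\Lambda_i$ vanishes uniformly over mixtures of variance at most $(1-\epsilon)t_i$. Letting $\epsilon$ tend to zero slowly gives (c). ∎
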